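# The Minimax Modeling and Optimization Trade-off in Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner sees $M$ tasks with $N$ samples each and must prepare for $K$ steps of adaptation on a new task. Joint training ignores the adaptation, MAML simulates it, and which is better depends on the budget. We determine what the best possible method achieves when the loss is squared error and the adaptation is linear, for arbitrary task distributions and in any dimension. For gradient descent on a linear head over learned features, we give a formula for the minimax excess risk that holds for all $M,N,K$ up to logarithmic factors. With step size $\alpha$ and growing $M$ and $\alpha K$, this risk vanishes exactly when $\alpha K\ll N\min\{N,\log M\}$. Joint training and MAML can both fail as soon as $\alpha K\ge 3N$. A formula of the same kind holds, up to factors polynomial in $K$, for the class of all stable linear recurrences, which includes SGD. Given enough tasks, about $\sqrt K$ samples per task therefore suffice to optimize such a $K$-shot learner. For general smooth convex losses, order $K$ samples are necessary.

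## 1 Introduction

Meta-learning uses a collection of related tasks to reduce the cost of learning a new one. The training tasks are often small, and the learner may later be run for much longer than any of them allows us to rehearse. It is then unclear how much of the adaptation should be modeled during meta-training.

Let $w$ be the meta solution, such as an initialization or a representation. Let $\mathcal R_K(w;\gamma)$ be the risk on task $\gamma$ after $K$ adaptation steps. The goal is to solve

$$\min_{w\in\mathcal W}\ \mathcal R_K(w)\triangleq\mathbb E_{\gamma\sim p(\gamma)}\big[\mathcal R_K(w;\gamma)\big].\tag{1}$$

MAML [7] estimates this objective by adapting on one part of each task's data and evaluating on the rest. Joint training, also called domain randomized search (DRS), minimizes $\mathcal R_0$ instead.

Gao and Sener [8] identified these methods as two ends of a trade-off between modeling error and optimization error. For one-step adaptation in linear regression, their upper bounds and simulations suggest cut-offs in $M$ and $N$ at which the preferable method changes. They also note the lack of a principled way to control the trade-off. Comparing two algorithms leaves a more basic question open: *how accurately can any method model the adaptation on a given budget?*

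We answer this question for linear adaptation rules.

- We construct a sequence of objectives leading from DRS to the exact MAML objective. A member chosen from the budget is minimax optimal up to logarithms, and the cut-offs follow (Section 2).
- We show that every stable linear recurrence admits such a sequence, with no symmetry or commutativity assumption. Smooth convex losses do not (Section 3).
- We specialize the result to the meta-linear regression model and error metric of [8] (Section 4).

### 1.1 Formulation, Background and Summary of Results

A task is a distribution $P$ of samples $\xi=(x,y)$, and $p(\gamma)$ is an arbitrary distribution of tasks. We observe $M$ independent tasks through $N$ i.i.d. samples each. The meta-learner outputs a member $\hat w$ of a known family with $|\mathcal W|\le 2^b$, for an integer $1\le b\le M$. We write

$$m=M/b$$

for the number of tasks per bit. For a given type of adaptation, the **minimax excess risk** is

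$$\mathcal E=\sup_{\mathcal W}\ \inf_{\hat w}\ \sup_{p(\gamma)}\ \Big(\mathbb E\,\mathcal R_K(\hat w)-\min_{w\in\mathcal W}\mathcal R_K(w)\Big),$$

where the first supremum also ranges over sample spaces.

Our methods replace $\mathcal R_K$ by a surrogate. The **modeling error** is the difference between the two objectives. The **optimization error** comes from estimating the surrogate, so it is statistical, as in the regression analysis of [8]. Throughout, $c,C>0$ are universal constants whose values may change, and Hilbert spaces are real and separable.

Both errors are described by the function

$$\rho_n(d)\triangleq\inf_{s\ge0}e^{-ds}\cosh^n s=\Big[\big(1+\tfrac dn\big)^{n+d}\big(1-\tfrac dn\big)^{n-d}\Big]^{-1/2}\quad(0\le d\le n),$$

with $\rho_n(d)=0$ for $d>n$. For $d\le n$ we have $e^{-d^2/n}\le\rho_n(d)\le e^{-d^2/2n}$, and $\log\rho_n(d)\sim-d^2/2n$ when $d=o(n)$. Define the **resolution** of the budget as

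$$q=q(m,N)\triangleq\min\{d\in\mathbb Z_{\ge0}:\rho_N(d)<m^{-1/2}\}.$$

The bounds on $\rho_N$ give

$$(q-1)^2\le N\min\{N,\log m\}\le 2q^2.\tag{2}$$

The results have a common interpretation. The budget lets us model interactions among fewer than $q$ samples of a task, and in the worst case no more. Although $K$ adaptation steps can involve $K$ samples, a linear rule is well approximated by interactions among roughly $\sqrt K$ of them. The cut-off is therefore at $q^2\approx K$.

## 2 Trade-offs in Gradient-Based Adaptation

All proofs are in the appendix.

### 2.1 Formal Setup and Preliminaries

A candidate $w$ specifies an initial predictor $f_w$ and a feature map $\phi_w$ into a Hilbert space. The prediction is $f_w(x)+\langle\theta,\phi_w(x)\rangle$, and the loss is half the squared error. As in the population objective of [8], adaptation is gradient descent on the task risk. It takes $K\ge1$ steps of size $\alpha\in(0,1]$ from $\theta=0$.

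We assume **A1:** the initial residual $r(\xi)=y-f_w(x)$ satisfies $|r|\le1$. **A2:** the features satisfy $\|\phi_w(x)\|\le1$. We denote the minimax excess risk by $\mathcal E^{gd}$.

Taking $f_w(x)=w^\top x$ and $\phi_w(x)=x$ gives meta-linear regression. Taking $\phi_w$ to be the body of a deep network gives ANIL [16], and $\phi_w=\nabla_wf_w$ gives linearized fine-tuning. The model need not be well specified.

### 2.2 Modeling Error

Fix $w$ and a task $P$. Define the operator $(\mathcal Kg)(\xi)=\langle\phi(x),\mathbb E[g\phi]\rangle$ on $L^2(P)$, which satisfies $0\preceq\mathcal K\preceq I$. Each gradient step multiplies the residual by $I-\alpha\mathcal K$.

Let $W$ be a sum of $2K$ independent variables, each equal to $+1$ or $-1$ with probability $\alpha/4$ apiece and to $0$ otherwise. Write

$$H=\operatorname{Var}W=\alpha K,\qquad \tau(d)=\mathbb P(|W|\ge d).$$

For $\lambda=\sin^2(\omega/2)$ we have $(1-\alpha\lambda)^{2K}=\mathbb E\cos(W\omega)$. With $T_d$ the Chebyshev polynomials, this gives

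$$\mathcal R_K(w;\gamma)=\tfrac12\langle r,(I-\alpha\mathcal K)^{2K}r\rangle=\tfrac12\sum_{d=0}^{2K}\mathbb P(|W|=d)\,G_d,\qquad G_d\triangleq\langle r,T_d(I-2\mathcal K)r\rangle.\tag{3}$$

Our surrogates are the partial sums of (3). The first term alone is a multiple of the DRS objective, and the full sum is the MAML objective. Since $|G_j|\le1$, keeping $d$ terms has modeling error at most $\tau(d)/2$.

### 2.3 Bounds on Optimization Error

For $j\ge1$, $\langle r,\mathcal K^jr\rangle$ is the expectation of $r_0\langle\phi_0,\phi_1\rangle\cdots\langle\phi_{j-1},\phi_j\rangle r_j$ over $j+1$ independent samples. So $G_d$ has an unbiased estimate whenever $d+1\le N$. We prove that its standard deviation is at most about $1/\rho_N(d+1)$, for every task and in every dimension. Weighing the two errors leads to

$$\eta(m)\triangleq\max_{d\ge0}\ \frac{\tau(d)}{1+\sqrt m\,\rho_N(d+1)}.$$

**Theorem 1.** *Assume **A1–2**. For all $m\ge1$, $N$, $K$ and $\alpha\in(0,1]$,*

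$$\frac{c\,\eta(m)}{\log^3(e/\eta(m))}\ \le\ \mathcal E^{gd}\ \le\ C\,\eta\!\left(\frac m{\log^3(em)}\right).$$

*The upper bound is attained by minimizing an estimate of a partial sum of (3). The lower bound holds with one-dimensional features.*

Both sides are within a fixed power of $\log(em)$ of $\eta(m)$. Evaluating the formula gives the cut-offs.

**Corollary 1.** *Consider any sequence of budgets and horizons with $H=\alpha K\to\infty$.*

*(a) $\mathcal E^{gd}\to0$ if and only if $m\to\infty$ and $N\min\{N,\log m\}/H\to\infty$.*

*(b) If $m\to\infty$, $\log m=o(N)$ and $N/H\to\kappa\in(0,\infty)$, then $\mathcal E^{gd}=m^{-\min\{1,\kappa\}/2+o(1)}$.*

*(c) If $N/H\to0$ and $q^2/H\to\infty$, then $\mathcal E^{gd}=\exp\big(-(1+o(1))\,q^2/2H\big)$.*

There are three regimes.

- For $N\ge\alpha K$, accurate modeling costs nothing in the exponent. Accuracy $\varepsilon$ takes $m\approx\varepsilon^{-2}$.
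- For $\sqrt{\alpha K}\ll N<\alpha K$, additional tasks compensate for short ones, with $m\approx\varepsilon^{-2\alpha K/N}$ while $\log m\ll N$. The resolution stops improving at $m=4^N$, where $q=N+1$.
- For $N=O(\sqrt{\alpha K})$, no number of tasks suffices.

The two standard methods miss most of the middle regime.

**Proposition 1.** *If $\alpha K\ge3N$, there is a problem with two candidates, satisfying **A1–2**, on which DRS and empirical MAML both have excess risk at least $1/10$ as $M\to\infty$. This holds for every split of the $N$ samples and every number and size of inner steps used in meta-training.*

## 3 Trade-off through the Lens of Linear Recurrences

Expansion (3) relies on taking powers of one symmetric operator. We now show that the phenomenon does not depend on this.

Let the learner read $K$ fresh samples, update a state in a Hilbert space by

$$h_k=A_{w,k}(\xi_k)\,h_{k-1}+a_{w,k}(\xi_k),\qquad k=1,\dots,K,\tag{4}$$

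and predict $f_w(x)+\langle h_K,\phi_w(x)\rangle$ on one more sample. The loss is again half the squared error. Besides **A1–2**, we assume **B1:** $\|A_{w,k}(\xi)\|$, $\|a_{w,k}(\xi)\|$ and $\|h_0\|$ are at most $1$. The dependence on $w$, $k$ and $\xi$ is otherwise arbitrary. We denote the minimax excess risk by $\mathcal E^{lin}$.

SGD on the head is the case $A=I-\alpha_k\phi\phi^\top$, $a=\alpha_kr\phi$, with any fixed or learned schedule $\alpha_k\in[0,1]$. The class also contains single-layer gated linear recurrent networks that read one example per token and have a linear readout.

**Theorem 2.** *Assume **A1–2** and **B1**. If $K\ge N$, then*

$$cK^{-2}\,\rho_{K+1}(q)\ \le\ \mathcal E^{lin}\ \le\ CK^{6}\,\rho_{K+1}(q).$$

*In particular, $\mathcal E^{lin}\le\varepsilon$ for $\varepsilon\in(0,1)$ once $N\min\{N,\log m\}\ge CK\log(2K/\varepsilon)$. If instead $K\to\infty$ and $N\min\{N,\log m\}=O(K)$, then $\mathcal E^{lin}$ stays bounded away from zero.*

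The same function governs both stages. The function $\rho_N$ converts the training budget into a resolution, and $\rho_{K+1}$ converts the resolution into a test error. With enough tasks, $N=O(\sqrt{K\log K})$ samples per task suffice to find a $K$-shot learner within $1/K$ of the best in the family.

Plain SGD with step size $1$ already forces excess risk $cK^{-3}\rho_K(q-1)^2$ (Appendix C). So the scale $q^2/K$ of the exponent is also correct for that rule alone.

One might expect stability to be the only property that matters, since gradient steps on smooth convex losses are also nonexpansive. The next result rules this out.

**Proposition 2.** *For every $K\ge C$ there is a problem with two candidates and nonnegative, convex, $2$-smooth sample losses, at most $1$ at initialization, with the following property. If adaptation is $K$ steps of gradient descent with step size $1/2$ and $N\le cK$, then every meta-learner has worst-case excess risk at least $1/128$, for every $M$.*

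## 4 Trade-offs in Meta-Linear Regression

In the model of [8], $y=\theta_\gamma^\top x+\epsilon$ with $x\in\mathbb R^p$, independent centered noise, and $Q_\gamma=\mathbb E[xx^\top\mid\gamma]$. The best initialization for $K$ gradient steps is

$$\theta_K^*=\mathbb E[S_\gamma]^{-1}\mathbb E[S_\gamma\theta_\gamma],\qquad S_\gamma=Q_\gamma(I-\alpha Q_\gamma)^{2K}.$$

The estimator may now output any vector.

**Corollary 2.** *Suppose $\|x\|\le1$, $|y|\le1$, $\|\theta_K^*\|\le1$ and $\mathbb E[S_\gamma]\succeq\lambda_0I$. There is an estimator with*

$$\mathbb E\|\hat\theta-\theta_K^*\|\le \frac{Cp}{\lambda_0}\,\eta\!\left(\frac M{\log^3(eM)}\right).$$

*For $p=1$ and $\lambda_0=1/(16K)$, every estimator has worst-case error at least $cK^{-3}\eta(M)$, even without noise.*

For $K=1$ and $N\ge3$ we have $\eta(M)\le8/\sqrt M$. The $1/\sqrt N$ term in Theorem 4 of [8] is therefore avoidable. The real cost of short tasks appears when the adaptation is long. It requires $Q_\gamma$ to vary across tasks, since otherwise $\theta_K^*$ equals the DRS solution.

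## 5 Related Work

Collins et al. [4] describe the regression environments in which the MAML solution improves on joint training. Charles and Konečný [2] trade conditioning against accuracy within a family of local update methods on quadratics. Cioba et al. [3] study how to divide a data budget among tasks. These works analyze particular algorithms. Lucas et al. [11] and Konobeev et al. [10] prove lower bounds for learning a new task, in formulations without an adaptation horizon.

General guarantees for representation learning contain a term of order $N^{-1/2}$ [12]. Aliakbarpour et al. [1] show for classification that a representation can be learned from tasks too small to solve, with a threshold set by the dimension of the head. Our thresholds depend on the horizon and are free of dimension. The degradation of linear recurrent in-context learners beyond their training length is studied empirically in [18].

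The closest statistical results concern scalar mixtures. The scale in (2) is known from estimating the mixing law of binomials [20]. Extrapolation by a logarithmic factor is known for unseen species [13]. Polyanskiy and Wu [15] characterize functional estimation by duality and use complex analysis to find elbows like that of Corollary 1(b). Our lower bounds use mixtures of this kind. Our main contribution is to show that noncommutative adaptation in arbitrary dimension is no harder than these scalar problems, including the constant in the exponent.

Kong and Valiant [9] combine polynomial approximation with the product statistics of Section 2.3 to estimate unexplained variance. Their error bound uses distributional assumptions, depends on the dimension, and grows as $d^{O(d)}$ with the degree. Lemma 4 needs only boundedness.

Several tools are borrowed. The random-walk form of the Chebyshev expansion is classical [17]. Writing Chebyshev polynomials through two reflections comes from quantum walks [19]. The series in Lemma 6 is a Peaceman–Rachford splitting [14], in the form used by Eyre and Milton [5] for composite materials. Hiding a code in a convex loss follows Feldman [6].

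## 6 Conclusion

For linear adaptation, the trade-off between modeling and optimization is a property of the problem that every algorithm faces. The budget fixes a resolution $q$, and the best one can do in the worst case is to model the adaptation up to that order. This succeeds on tasks far too short for DRS or MAML.

The results have three limits. They are worst-case statements. Theorem 2 and Corollary 2 leave gaps polynomial in $K$. Finally, although the surrogates can be evaluated in polynomial time (for Theorem 2, when $K>2N$; see Appendix E), we do not address the cost of searching a general family $\mathcal W$. It remains open where the logistic loss and multilayer recurrences lie between Theorem 2 and Proposition 2.

## Broader Impact

This work is theoretical. It may help in judging when many small data sources can replace a few large ones, and when collecting further small sources cannot help.

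## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. arXiv:2312.13978.

[2] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[3] A. Cioba et al. How to distribute data across tasks for meta-learning? arXiv:2103.08463.

[4] L. Collins, A. Mokhtari, S. Shakkottai. How does the task landscape affect MAML performance? arXiv:2010.14672.

[5] D. Eyre, G. Milton. A fast numerical scheme for computing the response of composites using grid refinement. Eur. Phys. J. Appl. Phys., 1999.

[6] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[7] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[8] K. Gao, O. Sener. Modeling and optimization trade-off in meta-learning. NeurIPS, 2020. arXiv:2010.12916.

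[9] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[10] M. Konobeev, I. Kuzborskij, C. Szepesvári. A distribution-dependent analysis of meta-learning. arXiv:2011.00344.

[11] J. Lucas, M. Ren, I. Kameni, T. Pitassi, R. Zemel. Theoretical bounds on estimation error for meta-learning. arXiv:2010.07140.

[12] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.

[13] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.

[14] D. Peaceman, H. Rachford. The numerical solution of parabolic and elliptic differential equations. J. SIAM, 1955.

[15] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[16] A. Raghu, M. Raghu, S. Bengio, O. Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. ICLR, 2020.

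[17] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci., 2014.

[18] D. Schnurr, F. Sarnthein, T. Hofmann, I. Schlag. Adapting linear-time architectures for tabular in-context learning. arXiv:2609.36337.

[19] M. Szegedy. Quantum speed-up of Markov chain based algorithms. FOCS, 2004.

[20] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

## A Useful Lemmas and Preliminary Results

### A.1 Estimating polynomial functionals

Write $E$ for expectation over one sample from a task $P$. A *chain of length $k$* is a functional

$$P\mapsto(EV_k)\cdots(EV_1)v_0.$$

Here the $V_i(\xi)$ are bounded operator-valued functions that do not depend on $P$, and the last maps into $\mathbb R$. A *functional of order $d$* is a finite linear combination $F$ of chains of length at most $d$. For $d\le N$, its unbiased estimate $U[F]$ replaces each chain by the average of $V_k(\xi_{i_k})\cdots V_1(\xi_{i_1})v_0$ over ordered tuples of distinct indices.

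Define $F_j\in L^2(P^j)$ as follows. In each chain, choose $j$ positions and replace $EV_i$ there by $V_i(\cdot)-EV_i$, inserting the arguments $\xi_1,\dots,\xi_j$ in order. Then sum over all choices and chains. For $s\ge0$ put

$$F^{(s)}=\big(\sinh^j(s)\,F_j\big)_{j\ge0}\ \in\ \mathfrak F\triangleq\bigoplus_{j\ge0}L^2(P^j).$$

**Lemma 1.** *Let $F$ have order $d\le N$. Then*

*(i) $\mathbb E\,U[F]^2\le(N+1)\sup_s\|F^{(s)}\|^2/\cosh^{2N}s$;*

*(ii) if $\|F^{(s)}\|\le e^{ds}$ for all $s$, then $\mathbb E\,U[F]^2\le32\,(1+d/\sqrt N)/\rho_N(d)^2$.*

*Proof.* Write $V_i=EV_i+(V_i-EV_i)$ and expand. This gives the Hoeffding decomposition: $U[F]$ is the sum over $j$ of the average of $F_j$ over ordered $j$-tuples of distinct samples. Each $F_j$ has mean zero in every argument, so terms with different index sets are orthogonal. Symmetrization does not increase norms. Hence

$$\mathbb E\,U[F]^2\le\sum_j\frac{\|F_j\|^2}{\binom Nj}=(N+1)\int_0^\infty\frac{\|F^{(s)}\|^2}{\cosh^{2N}s}\,\mathrm d(\tanh^2s).$$

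The equality uses $\binom Nj^{-1}=(N+1)\int_0^1t^j(1-t)^{N-j}\mathrm dt$ with $t=\tanh^2s$. This proves (i).

For (ii), set $u=\tanh s$. The right side is at most

$$2(N+1)\int_0^1u\,(1+u)^{N+d}(1-u)^{N-d}\,\mathrm du.$$

The product $(1+u)^{N+d}(1-u)^{N-d}$ attains its maximum $\rho_N(d)^{-2}$ on $[0,1]$ at $u=d/N$. Its logarithm has second derivative at most $-N/4$. The display is therefore at most

$$4N\rho_N(d)^{-2}\int_{\mathbb R}\big(\tfrac dN+|v|\big)e^{-Nv^2/8}\,\mathrm dv\le32\big(1+d/\sqrt N\big)\rho_N(d)^{-2}.\qquad∎$$

The vector $F^{(s)}$ can be bounded without expanding $F$. For a Hilbert space $\mathcal V$, regard a function $g\in L^2(P;\mathcal V\otimes\mathfrak F)$ as an element $\iota g$ of $\mathcal V\otimes\mathfrak F$ by appending its argument as a last coordinate. The map $\iota$ is an isometry. Define

$$E_sg=Eg+\sinh(s)\,\iota(g-Eg).$$

Replacing every $E$ in a chain by $E_s$, with the $V_i$ acting on the first tensor factor, produces exactly $F^{(s)}$. By linearity, the same rule applies to any expression that multiplies out to a combination of chains.

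Identify vectors with constant functions. Then $E_s$ fixes constants, so it is idempotent. The operator $R_s=2E_s-I$ satisfies

$$R_s^2=I,\qquad E_sR_s=E_s,\qquad\|E_s\|\le\cosh s,\qquad\|R_s\|\le e^s.\tag{5}$$

To check the norms, split $g=g_0+g_1$ into its constant and mean-zero parts. Then $\|E_sg\|\le\|g_0\|+\sinh(s)\|g_1\|\le\cosh(s)\|g\|$. Also,

$$\|R_sg\|^2\le(\|g_0\|+2\sinh(s)\|g_1\|)^2+\|g_1\|^2,$$

and the matrix $\left(\begin{smallmatrix}1&2\sinh s\\0&1\end{smallmatrix}\right)$ has norm $e^s$.

### A.2 Selecting a candidate

**Lemma 2.** *Suppose each $w$ has a statistic $U_w$ of one task's data with $|\mathbb EU_w-\mathcal R_K(w)|\le\beta$ and $\mathbb EU_w^2\le\sigma^2$. Then some meta-learner has expected excess risk at most $2\beta+24\sigma/\sqrt m$.*

*Proof.* Form $b$ blocks of $\lfloor m\rfloor$ tasks, and minimize over $w$ the median of the block means. The median differs from $\mathbb EU_w$ by more than $u\sigma/\sqrt{\lfloor m\rfloor}$ only if at least $\lceil b/2\rceil$ block means do. By Chebyshev's inequality and a union bound, this happens for some $w$ with probability at most $4^bu^{-2\lceil b/2\rceil}\le(4/u)^2$ when $u\ge4$.

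Integrating, the expected largest deviation is at most $8\sigma/\sqrt{\lfloor m\rfloor}\le12\sigma/\sqrt m$. The excess risk is at most twice the largest estimation error. ∎

### A.3 A general lower bound

Take two data points $\xi^0,\xi^1$ with different inputs, and let $P_\lambda$ put mass $\lambda$ on $\xi^1$ and $1-\lambda$ on $\xi^0$. Let $\psi(\lambda)$ be the post-adaptation risk on $P_\lambda$ of some admissible candidate, in either setting. Write $\psi(\sin^2(\omega/2))=\sum_k\hat\psi(k)e^{ik\omega}$. For integers $d,\Delta\ge1$ define

$$\Sigma_{d,\Delta}(\psi)=\sum_{|k|<\Delta}\Big(1-\frac{|k|}\Delta\Big)\hat\psi(d+\Delta-1+k).$$

This sum involves the frequencies $d,\dots,d+2\Delta-2$.

**Lemma 3.** *$\mathcal E\ge c\,|\Sigma_{d,\Delta}(\psi)|\big/\big(1+\sqrt m\,\rho_N(d)\big)$.*

*Proof.* **A perturbation that is hard to see.** Let

$$g(\omega)=\sum_{|k|<\Delta}(1-|k|/\Delta)\,e^{i(\Delta-1+k)\omega}.$$

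Then $|g|$ is the Fejér kernel, which has mean $1$. Since $g$ is a polynomial in $e^{i\omega}$, subharmonicity shows that $|g(\cdot+it)|$ has mean at most $1$ for $t\ge0$.

Let $\nu$ be the image of the signed measure $\operatorname{Re}(e^{id\omega}g(\omega))\,\mathrm d\omega/2\pi$ under $\omega\mapsto\sin^2(\omega/2)$. Then $|\nu|$ has mass at most $1$, and $\nu(\psi)=\Sigma_{d,\Delta}(\psi)$.

Choose $t\ge0$ with $e^{-dt}\cosh^Nt\le\rho'\triangleq\rho_N(d)+m^{-1/2}$. Let $B_k(\lambda)=\binom Nk\lambda^k(1-\lambda)^{N-k}$. The moduli of $\sin^2\frac{\omega+it}2$ and $\cos^2\frac{\omega+it}2$ are $(\cosh t\mp\cos\omega)/2$, so

$$\Big|B_k\Big(\sin^2\tfrac{\omega+it}2\Big)\Big|=\cosh^N(t)\,B_k(\lambda_t(\omega)),\qquad\lambda_t(\omega)=\frac{\cosh t-\cos\omega}{2\cosh t}\in[0,1].$$

Let $\nu'$ be the image of $|g(\omega+it)|\,\mathrm d\omega/2\pi$ under $\lambda_t$. The function $B_k(\sin^2(\omega/2))e^{id\omega}g(\omega)$ is entire and periodic. Shifting its contour of integration by $it$ gives

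$$|\nu(B_k)|\le\rho'\,\nu'(B_k)\qquad\text{for all }k.\tag{6}$$

Let $\mu$ be $(|\nu|+\nu')/4$, completed to a probability measure by an atom at $1/(4K)$. This atom has mass at least $1/2$. Set $\varepsilon=1/(32\sqrt m\,\rho')\le1/32$.

**The task distributions.** For $u\in\{\pm1\}^b$, draw a task as follows. Choose $i$ uniformly in $\{1,\dots,b\}$. Then draw $(\lambda,z)\in[0,1]\times\{\pm1\}$ from the probability measure $\frac12(\mu+u_iz\varepsilon\nu)$. The task is $P_\lambda$ with the tag $(i,z)$ appended to every input.

The candidates are indexed by $w\in\{\pm1\}^b$. Candidate $w$ behaves as the given candidate when $w_i=z$. Otherwise it has $\phi_w=0$ and predicts the label exactly. Thus

$$\mathcal R_K(w)=\tfrac12\mu(\psi)+\frac{\varepsilon\,\nu(\psi)}{2b}\sum_iu_iw_i,$$

and each wrongly chosen coordinate costs $\varepsilon|\nu(\psi)|/b$.

**Indistinguishability.** A sufficient statistic for one task is $(i,z,k)$, where $k$ counts the occurrences of $\xi^1$. It has probability $\frac1{2b}\mu(B_k)(1+u_iz\delta_k)$, where $\delta_k=\varepsilon\nu(B_k)/\mu(B_k)$. By (6), $|\delta_k|\le4\varepsilon\rho'=1/(8\sqrt m)$.

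Flipping one coordinate of $u$ therefore gives a $\chi^2$-divergence of at most $\frac1b\cdot\frac4{64m}\cdot\frac87=\frac1{14M}$ per task. The full data sets have Kullback–Leibler divergence at most $1/14$, and hence total variation distance at most $1/4$. For uniform $u$, each coordinate is then chosen wrongly with probability at least $3/8$. ∎

## B Postponed Proofs from Section 2

### B.1 Upper bound in Theorem 1

**Lemma 4.** *$G_d$ has order $d+1$, and $\|G_d^{(s)}\|\le e^{(d+1)s}$. Hence, for $d+1\le N$,*

$$\mathbb E\,U[G_d]^2\le32\big(1+(d+1)/\sqrt N\big)\big/\rho_N(d+1)^2.$$

*Proof.* Each $\langle r,\mathcal K^jr\rangle$ is a chain of length $j+1$. Define $\mathcal K_sg=\langle\phi,E_s[\phi\otimes g]\rangle$ on $L^2(P;\mathfrak F)$, where the inner product acts on the feature space $\mathcal V$. Then

$$G_d^{(s)}=E_s\big[r\,T_d(I-2\mathcal K_s)\,r\big].$$

The map $\Phi g=(\phi\otimes g,\sqrt{1-\|\phi\|^2}\,g)$ is an isometry into $L^2(P;\mathcal V\otimes\mathfrak F)\oplus L^2(P;\mathfrak F)$. On this space let $Y=2\Phi\Phi^*-I$ and $Z=(-R_s)\oplus I$. Both square to the identity, and

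$$\|Y\|=1,\qquad\|Z\|\le e^s,\qquad Y\Phi=\Phi,\qquad\Phi^*Z\Phi=I-2\mathcal K_s.$$

It follows that $(YZ+ZY)\Phi=(Y+I)Z\Phi=2\Phi(I-2\mathcal K_s)$. The operators $X_d=\Phi^*(YZ)^d\Phi$ therefore satisfy

$$X_0=I,\qquad X_1=I-2\mathcal K_s,\qquad X_{d+1}+X_{d-1}=2X_d(I-2\mathcal K_s).$$

So $X_d=T_d(I-2\mathcal K_s)$, and this operator has norm at most $e^{ds}$. Now use $|r|\le1$, (5) and Lemma 1(ii). ∎

Let $L=\log(em)$, $m'=m/L^3$, $\eta'=\eta(m')$ and $q'=q(m',N)$. If $q'\le1$, then $\eta'\ge1/2$ and there is nothing to prove. Otherwise use the surrogate

$$F=\tfrac12\sum_{d=0}^{q'-2}\mathbb P(|W|=d)\,G_d,$$

which has order $q'-1\le N$. Since $\sqrt{m'}\rho_N(q')<1$, its modeling error is at most $\tau(q'-1)/2\le\eta'$.

For $d\le q'-2$ we have $\sqrt{m'}\rho_N(d+1)\ge1$. This gives

$$(d+1)/\sqrt N\le\sqrt L\qquad\text{and}\qquad\tau(d)/\rho_N(d+1)\le2\eta'\sqrt{m'}.$$

Split these $d$ into at most $CL$ intervals, on each of which $\rho_N(d+1)$ varies by a factor of at most $2$. On an interval starting at $d_0$,

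$$\sum_d\frac{\mathbb P(|W|=d)}{\rho_N(d+1)}\le\frac{2\tau(d_0)}{\rho_N(d_0+1)}\le4\eta'\sqrt{m'}.$$

Lemma 4 and the triangle inequality give $(\mathbb E\,U[F]^2)^{1/2}\le CL^{5/4}\eta'\sqrt{m'}\le C\eta'\sqrt m$ for every task. Lemma 2 finishes the proof. ∎

### B.2 Lower bound in Theorem 1

**Lemma 5.** *Let $d\ge0$, $\tau=\tau(d)>0$ and $\ell=\log(e/\tau)$. There are a two-point candidate with scalar features and a width $\Delta$ such that $|\Sigma_{d+1,\Delta}(\psi)|\ge c\tau/\ell^3$.*

The lower bound follows by applying Lemmas 3 and 5 at the $d$ attaining $\eta(m)$, where $\tau(d)\ge\eta(m)$.

*Proof.* Let $r(\xi^0)=1$ and $r(\xi^1)=0$. If $d=0$, take $\phi=0$ and $\Delta=1$. Then $\psi=(1-\lambda)/2$ and $\hat\psi(1)=1/8$. From now on let $d\ge1$.

**The risk curve.** Take $\phi(\xi^0)=\sqrt\zeta$ and $\phi(\xi^1)=1$, with $\zeta\in(0,1)$ chosen below. Then $Q=E\phi^2$ satisfies $1-Q=(1-\zeta)(1-\lambda)$, and $E[r\phi]=\sqrt\zeta(1-\lambda)$. For $J\sim\mathrm{Bin}(2K,\alpha)$ we have $(1-\alpha Q)^{2K}=\mathbb E(1-Q)^J$. Therefore

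$$\begin{aligned}2\psi(\lambda)&=(1-\lambda)-\zeta(1-\lambda)^2\,\frac{1-(1-\alpha Q)^{2K}}Q\\&=(1-\lambda)-\zeta\sum_{i\ge1}\mathbb P(J\ge i)(1-\zeta)^{i-1}(1-\lambda)^{i+1}.\end{aligned}\tag{7}$$

The Fourier coefficients of $(1-\lambda)^i$ are $\pi_i(k)=4^{-i}\binom{2i}{i+k}\ge0$, and $\mathbb P(W=k)=\mathbb E\,\pi_J(k)$. For $i\ge1$ and $0\le k\le i$,

$$\frac{\pi_i(k+1)}{\pi_i(k)}=\frac{i-k}{i+k+1},\qquad\frac{\pi_{i-1}(k)}{\pi_i(k)}\ge1-\frac{k^2}{i^2},\qquad\pi_{i+1}(k+1)\ge\frac{\pi_i(k)}4.\tag{8}$$

**Choosing $\zeta$.** Put $t_i=\sum_{|k|\ge d}\pi_i(k)$. Then

$$\tau=\mathbb E\,t_J\le\tau/2+\int_{\tau/2}^1\mathbb P(t_J>v)\,\mathrm dv.$$

So some $v\ge\tau/2$ has $v\,\mathbb P(t_J>v)\ge\tau/(2\ell)$. Let $j$ be the least index with $t_j>v$. Then $j\ge d$ and $t_j\,\mathbb P(J\ge j)\ge\tau/(2\ell)$. Hoeffding's inequality gives $\tau/2\le t_j\le2e^{-d^2/j}$, so $d^2\le2\ell j$.

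The first ratio in (8) decreases in $k$. Hence $t_j\le2\pi_j(d)/\pi_j(0)\le4\sqrt j\,\pi_j(d)$, and

$$\mathbb P(J\ge j)\,\pi_j(d)\ge\frac{\tau}{8\ell\sqrt j}.\tag{9}$$

Set $\zeta=1/(j+1)$, so that $(1-\zeta)^{i-1}\ge1/e$ for $i\le j$. By (7) and (8), for every $k\ge1$,

$$-\hat\psi(k+1)\ge\frac{c\,\mathbb P(J\ge j)}j\sum_{i=1}^j\pi_i(k).\tag{10}$$

**Choosing $\Delta$.** If $j\le200\ell$, take $\Delta=1$ and keep only $i=j$ in (10). By (9), $|\Sigma_{d+1,1}(\psi)|\ge c\tau/\ell^{5/2}$.

If $j>200\ell$, take $\Delta=\lceil\sqrt{j/\ell}\,\rceil$. Consider $d\le k\le d+2\Delta-2$ and $j-j/(2\ell)\le i\le j$. In this range $k\le3.5\sqrt{j\ell}\le j/4$ and $i\ge j/2$. By (8):

- passing from $\pi_j(d)$ to $\pi_j(k)$ takes at most $2\sqrt{j/\ell}$ steps, each with ratio at least $e^{-C\sqrt{\ell/j}}$;
- passing from $\pi_j(k)$ to $\pi_i(k)$ takes at most $j/(2\ell)$ steps, each with ratio at least $e^{-C\ell/j}$.

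Thus $\pi_i(k)\ge c\,\pi_j(d)$. There are at least $j/(2\ell)$ such indices $i$, and the weights in $\Sigma_{d+1,\Delta}$ sum to $\Delta$. By (9) and (10),

$$|\Sigma_{d+1,\Delta}(\psi)|\ge\frac{c\,\Delta}\ell\,\mathbb P(J\ge j)\,\pi_j(d)\ge\frac{c\tau}{\ell^{5/2}}.\qquad∎$$

### B.3 Proof of Corollary 1

The variable $W$ has bounded independent increments and variance $H\to\infty$. So $W/\sqrt H$ is asymptotically normal, and Kolmogorov's exponential bounds give

$$\log\tau(d)\sim-d^2/2H\qquad\text{when }d^2/H\to\infty\text{ and }d/H\to0.\tag{11}$$

If $m\to\infty$, then $\log m'\sim\log m$. Also, $\eta(m)\ge1/(1+\sqrt m)$ and $\eta(m)\ge\tau(q-1)/2$.

(a) If $\mathcal E^{gd}\to0$, then $\eta(m)\to0$. This forces $m\to\infty$ and $(q-1)^2/H\to\infty$, and (2) gives the condition.

Conversely, let $q_0=q(\sqrt{m'},N)$. The terms of $\eta(m')$ with $d+1<q_0$ are at most $m'^{-1/4}$. The others are at most $\tau(q_0-1)\le H/(q_0-1)^2$, which tends to zero by (2).

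(b) Write $d^2=vN\log m$. Uniformly for $v\in[0,2]$, we have $\rho_N(d+1)=m^{-v/2+o(1)}$. By (11) and monotonicity, $\tau(d)=m^{-\kappa v/2+o(1)}$ on the same range. The corresponding term of $\eta(m)$ or $\eta(m')$ is

$$m^{-(\kappa v+(1-v)_+)/2+o(1)}.$$

The minimum of $\kappa v+(1-v)_+$ is $\min\{1,\kappa\}$. Terms with $v>2$ are at most $m^{-\kappa+o(1)}$.

(c) Here $q\le N+1=o(H)$, so the lower bound follows from $\eta(m)\ge\tau(q-1)/2$ and (11).

For the upper bound, fix $\delta\in(0,1)$. The function $-\log\rho_N$ is convex and vanishes at $0$. Hence $\rho_N(d+1)\ge m^{-(1-\delta)/2}$ whenever $d+1\le(1-\delta)(q-1)$. These terms of $\eta(m')$ are at most $m^{-\delta/2+o(1)}$, which is negligible because $\log m\ge(q-1)^2/N\gg q^2/H$. By (11), the remaining terms are at most $\exp(-((1-\delta)^2+o(1))q^2/2H)$. Let $\delta\to0$. ∎

### B.4 Proof of Proposition 1

In every task let $x$ be uniform on $\{1,\dots,2N\}$ and let $y=1$. The first candidate has $f=0$ and one-hot features, so its risk is $\frac12(1-\alpha/2N)^{2K}\le\frac12e^{-3}<\frac1{40}$. The second has $f=1/2$ and $\phi=0$, so its loss is always $1/8$.

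DRS assigns the first candidate the value $1/2$. An inner loop leaves that candidate's prediction at $0$ on all inputs it has not seen. These have probability at least $1/2$, so the expected empirical MAML objective is at least $1/4$. Both methods therefore select the second candidate as $M\to\infty$. ∎

## C Postponed Proofs from Section 3

### C.1 Low-order approximation of a product

**Lemma 6.** *Let $F=(EV_n)\cdots(EV_1)v_0$ be a chain with $n\ge2$, $\|V_i(\xi)\|\le1$ and $\|v_0\|\le1$. For $1\le d\le n$ there is a functional $\tilde F$ of order $d-1$ such that, for every $P$,*

$$|F-\tilde F|\le12n^2\rho_n(d).$$

*If $d-1\le N<n$, then also $(\mathbb E\,U[\tilde F]^2)^{1/2}\le14n^{7/2}\rho_n(d)/\rho_N(d-1)$.*

*Proof.* Write $\rho=\rho_n(d)$. Choose $t$ by $\tanh t=d/n$ if $d<n$, and by $e^{2t}=2n$ if $d=n$. In both cases

$$e^{-dt}\cosh^nt\le2\rho,\qquad\coth t\le n,\qquad e^t\le n.\tag{12}$$

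**The surrogate.** Form the direct sum of the $n+1$ spaces in the chain. Let $V(\xi)$ send block $k-1$ to block $k$ by $V_k(\xi)$, and send block $n$ to zero. This is a contraction. Place $v_0$ in block $0$, and write $[\,\cdot\,]_n$ for the last block of a vector. Define

$$A=\cosh t-V,\qquad\Gamma=(V-e^{-t})(I-e^{-t}V)^{-1}.$$

Each $\Gamma(\xi)$ is a contraction, because

$$\|(I-e^{-t}V)z\|^2-\|(V-e^{-t})z\|^2=(1-e^{-2t})(\|z\|^2-\|Vz\|^2)\ge0.$$

Moreover, $e^{-t}\Gamma(\sinh t+A)=\sinh t-A$. With $R=2E-I$, set

$$\tilde F=\frac{2\cosh^{n+1}t}{\sinh t}\sum_{j=1}^{d-1}e^{-jt}\,\big[E\,\Gamma(R\Gamma)^{j-1}v_0\big]_n.\tag{13}$$

The $j$-th term contains $j$ expectations, so $\tilde F$ has order $d-1$.

**An exact remainder.** Fix $s\ge0$. The map $\bar V_sz=E_s[Vz]$ on constant vectors shifts blocks and has norm at most $\cosh s$. Hence

$$z=\sum_{k=0}^n(\cosh t)^{-k-1}\bar V_s^{\,k}v_0$$

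satisfies $E_s[Az]=v_0$ and $[z]_n=(\cosh t)^{-n-1}F^{(s)}$. Let $g=(\sinh t+A)z$. Then

$$e^{-t}R_s\Gamma g=R_s(\sinh t-A)z=g-2v_0.$$

Iterating this identity gives

$$g=2\sum_{j=0}^{d-1}(e^{-t}R_s\Gamma)^jv_0+(e^{-t}R_s\Gamma)^dg.$$

Apply $E_s$ and take the last block. Since $[v_0]_n=0$, $[E_sg]_n=\sinh(t)[z]_n$ and $E_sR_s=E_s$, we obtain

$$F^{(s)}-\tilde F^{(s)}=\frac{\cosh^{n+1}t}{\sinh t}\,e^{-dt}\,\big[E_s\Gamma(R_s\Gamma)^{d-1}g\big]_n.$$

**The case $s\le t$.** Here $\|z\|\le(n+1)/\cosh t$, so $\|g\|\le(e^t+1)\|z\|\le6n$. By (5) and (12),

$$\|F^{(s)}-\tilde F^{(s)}\|\le12n^2\rho\,e^{ds}\le12n^3\rho\,e^{(d-1)s}.$$

The first inequality at $s=0$ proves the approximation bound. Next, $\|F^{(s)}\|\le\cosh^ns$. For $d-1\le N<n$, (12) then gives

$$\frac{\|F^{(s)}\|}{\cosh^Ns}\le\cosh^{n-N}t\le2\rho\,e^t\,\frac{e^{(d-1)t}}{\cosh^Nt}\le\frac{2n\rho}{\rho_N(d-1)}.$$

**The case $s\ge t$.** Bounding (13) term by term gives

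$$\|\tilde F^{(s)}\|\le2n\cosh^n(t)\sum_{j=1}^{d-1}e^{j(s-t)}\le4n^3\rho\,e^{(d-1)s}.$$

By definition, $e^{(d-1)s}/\cosh^Ns\le1/\rho_N(d-1)$. The two cases therefore yield

$$\sup_s\frac{\|\tilde F^{(s)}\|}{\cosh^Ns}\le\frac{14n^3\rho}{\rho_N(d-1)}.$$

Apply Lemma 1(i) with $N+1\le n$. ∎

### C.2 Proof of Theorem 2

Let $n=K+1$, so that $q\le N+1\le n$.

**Upper bound.** By (4), the vector $(h_k/n,1)$ evolves by the linear maps

$$\begin{pmatrix}A_{w,k}&a_{w,k}/n\\0&1\end{pmatrix},$$

which have norm at most $1+1/n$. The prediction error is the inner product of $(h_K/n,1)$ with $(-n\phi,r)$, evaluated at the test sample. Take tensor squares and normalize each factor. Since the $n$ samples are independent, $\mathcal R_K(w;\gamma)=\Lambda F$, where $F$ is a chain of $n$ contractions and

$$\Lambda=\tfrac12(n^2+1)(1+1/n)^{2K}(1+1/n^2)\le4n^2.$$

Apply Lemma 6 with $d=q$. Because $\rho_N(q-1)\ge m^{-1/2}$, Lemma 2 gives $\mathcal E^{lin}\le Cn^{11/2}\rho_n(q)$. The sufficient condition follows from $\rho_n(q)\le e^{-q^2/2n}$ and (2).

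**Lower bound.** Let $\xi^0=(1,1)$ and $\xi^1=(-1,1)$. Take $h_0=1$, $h_k=x_kh_{k-1}$, $f=0$ and $\phi(x)=x$. Then

$$\psi=1-(1-2\lambda)^n=1-\cos^n\omega.$$

Let $d\in\{q,q+1\}$ have the parity of $n$, so that $d\le n$. The entropy bound for binomial coefficients gives

$$|\hat\psi(d)|=2^{-n}\binom n{(n+d)/2}\ge\frac{\rho_n(d)}{n+1}.$$

With $t$ as in (12), $\rho_n(q)\le e^{-qt}\cosh^nt\le2n\rho_n(d)$. Since $\sqrt m\,\rho_N(d)<1$, Lemma 3 with $\Delta=1$ gives $\mathcal E^{lin}\ge cn^{-2}\rho_n(q)$.

If $N\min\{N,\log m\}=O(K)$, then $q=O(\sqrt n)$. Use $d=q$ and $\Delta=\lceil\sqrt n\,\rceil$ instead. Then $|\Sigma_{q,\Delta}(\psi)|$ is at least half the probability that a simple random walk of length $n$ ends within $\Delta/2$ of $q+\Delta-1$. By the central limit theorem, this stays bounded away from zero. ∎

**Remark.** For SGD with step size $1$, take $x=y\in\{0,1\}$, $f=0$, $\phi(x)=x$ and $h_0=0$. Then $\psi=\frac12\lambda(1-\lambda)^K$, so $-8\hat\psi$ is the centered second difference of $\pi_K$. Summing twice gives

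$$\max_{k\ge q}|\hat\psi(k)|\ge cK^{-2}\pi_K(q-1)\ge cK^{-3}\rho_K(q-1)^2.$$

Lemma 3 yields the bound stated in Section 3.

### C.3 Proof of Proposition 2

Let $k=\lfloor K/4\rfloor$. By the Gilbert–Varshamov bound applied to the dual code, there is a linear code $\mathcal C\subset\{\pm1\}^k$ with $|\mathcal C|\le2^{k/10}$ and dual distance greater than $ck$. So any $\lfloor ck\rfloor$ coordinates of a uniform codeword are independent and uniform.

A Hamming ball of radius $k/4$ contains at most $2^{0.82k}$ points. Hence some coset $\mathcal C'$ is at distance more than $k/4$ from $\mathcal C$. Thus $\langle z,z'\rangle\le k/2$ for all $z\in\mathcal C'$ and $z'\in D\triangleq\operatorname{conv}(\mathcal C\cup\{0\})$.

A task is a vector $z$, and a sample is $(i,z_i)$ with $i$ uniform. The first candidate starts at $\theta=0\in\mathbb R^k$ with the convex, $2$-smooth loss

$$\tfrac12(\theta_i-z_i)^2+\tfrac1{2k}\operatorname{dist}(\theta,D)^2.$$

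The second candidate has constant loss $1/32$.

If $z\in\mathcal C$, gradient descent stays on the segment $[0,z]\subset D$. Its final risk is $\frac12(1-\frac1{2k})^{2K}\le\frac12e^{-4}<\frac1{64}$. If $z\in\mathcal C'$, then $\operatorname{dist}(z,D)\ge\sqrt k/2$, so the risk at every $\theta$ is at least $\operatorname{dist}(z,D)^2/4k\ge1/16$.

For $N\le ck$, the uniform task distributions on $\mathcal C$ and $\mathcal C'$ generate identically distributed data. They have different best candidates, each by a margin of at least $1/64$. Any meta-learner errs with probability at least $1/2$ on one of them. ∎

## D Postponed Proofs from Section 4

**Upper bound in Corollary 2.** Let $\eta'=\eta(M/\log^3(eM))$. For a fixed $\theta$ in the unit ball, the residual is bounded by $2$. By Appendix B.1, averaging the surrogate estimate over tasks gives $\mathcal R_K(\theta)$ with root mean square error at most $C\eta'$.

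The function $\mathcal R_K$ is quadratic. Its values at $0$, $\pm\mathbf e_i$ and $(\mathbf e_i+\mathbf e_j)/2$ therefore give each entry of its Hessian, and of its gradient at $0$, with error of the same order. The resulting affine estimate $\hat g$ satisfies

$$\mathbb E\sup_{\|\theta\|\le1}\|\hat g(\theta)-\nabla\mathcal R_K(\theta)\|\le Cp\eta'.$$

Let $\hat\theta$ minimize $\|\hat g\|$ over the unit ball. Then $\lambda_0\|\hat\theta-\theta_K^*\|\le\|\nabla\mathcal R_K(\hat\theta)\|$, which is at most twice that supremum.

**Lower bound.** Let $S(\lambda)=\lambda(1-\alpha\lambda)^{2K}$. Then $-4\hat S$ is the centered second difference of $k\mapsto\mathbb P(W=k)$, which vanishes for $k>2K$. Summing three times gives

$$\tau(d)\le CK^3\max_{k\ge d+1}|\hat S(k)|.$$

Take $d$ attaining $\eta(M)$ and $k$ attaining this maximum.

Draw $(\lambda,z)$ as in Lemma 3, with $b=\Delta=1$ and frequency $k$. Let $x\sim\mathrm{Bernoulli}(\lambda)$ and $y=zx$, so that $\theta_\gamma=z$. Hiding the tag cannot help the learner. The atom at $1/(4K)$ ensures $\mathbb E[S_\gamma]=\mu(S)\ge1/(16K)$.

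The two task distributions have $\theta_K^*=\pm\varepsilon\hat S(k)/\mu(S)$, with $\mu(S)\le1$. Their data are within total variation distance $1/4$. Every estimator therefore has worst-case error at least $c\varepsilon|\hat S(k)|\ge cK^{-3}\eta(M)$, where we used $\rho_N(k)\le\rho_N(d+1)$. ∎

## E Computing the Estimates

By (13) and the proof of Lemma 4, each surrogate is a weighted sum of words. A word of order $d\le q-1$ consists of pointwise contractions, $d-1$ reflections built from $2E-I$, and a final expectation.

Split a task's samples at random into $d$ groups of size $N'=\lfloor N/d\rfloor$, and replace the $i$-th $E$ by the mean $\hat E_i$ over group $i$. Functions need only be evaluated at the $N$ sample points, so this takes polynomial time in finite dimension. The average over all splits is symmetric and unbiased for every $P$, and hence equals the U-statistic of the word.

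For $g$ independent of group $i$,

$$\mathbb E\|(2\hat E_i-I)g\|_{L^2(P)}^2\le(1+4/N')\,\mathbb E\|g\|_{L^2(P)}^2.$$

One split thus has second moment at most $e^{8d^2/N}\le m^8$.

In Theorem 1 the weights sum to at most $1$, and $\eta'\sqrt m\ge1/2$. Averaging $\lceil m^8\rceil$ independent splits therefore preserves the bound.

In Theorem 2 with $K>2N$, we have $q\le n/2$, so $t\le2q/n$ and $e^{qt}\le em^2$. The weights in (13) then sum to at most $4en^2m^2\rho_n(q)$. Polynomially many splits again preserve the bound.
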